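# Which Estimators Can Be Convexified Efficiently? A Threshold at Lipschitz Constant One for Black-Box Denoisers on Cones

Claude

*Autonomous unpublished manuscript*

***Abstract*—Convexity-preserving regularizers aim to deliver the accuracy of nonconvex methods through a cost that can be minimized globally. We study when this is possible efficiently, first for denoising a cone of signals in $\mathbb R^m$ under standard Gaussian noise. Polynomially many calls to any nonexpansive denoiser yield an estimator that is essentially as accurate and that minimizes a convexly regularized least-squares cost, up to a prescribed tolerance on a prescribed ball. For every Lipschitz constant $L>1$, this fails unconditionally. Any procedure that makes $2^{o(m^\varepsilon)}$ calls and globally minimizes a least-squares cost with an observation-independent regularizer turns some denoiser of risk $O(m^\varepsilon)$ into one of risk $\Omega(m)$. If one-way functions exist, the same gap holds between polynomial-time estimators. The obstruction also affects sparse models. Under the planted clique hypothesis, efficient global minimization has risk $\Omega(k^2)$ on peaked $k$-sparse rank-one $N\times N$ matrices with $k=\lfloor N^\beta\rfloor$, $0<\beta<1/2$, where thresholding attains $O(k\log N)$. Under a negative-spike hardness hypothesis, the classical minimax concave penalty has the best exponent of the conditioning parameter in the worst-case signal strength that efficient global minimization needs for oracle accuracy.**

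***Index Terms*—convexity-preserving models, nonexpansive operators, proximal operators, computational lower bounds, sparse recovery**

## I. Introduction

Consider observations $y=Ax+\xi$, where $A\in\mathbb R^{m\times n}$ and $\xi\sim\mathcal N(0,\mathrm I_m)$, and the problem

$$\underset{x}{\text{minimize}}\;\; J_y(x):=\tfrac12\|y-Ax\|^2+\Psi(x). \tag{1}$$

The regularizer $\Psi$ includes the tuning parameter. It may depend on $A$ and on the signal class, but not on $y$.

The GMC penalty [2] and its LiGME [3] and SSR [4] extensions are nonconvex, yet keep $J_y$ convex. Zhang and Yamada [1] unified them as

$$\Psi_{\rm CP}(x)=\psi_1(x)-(\psi_2\Box\phi)(Dx), \tag{2}$$

where $\psi_1,\psi_2,\phi$ are convex and $\Box$ is infimal convolution. They proved that $J_y$ is convex if

$$A^TA\succeq D^T\nabla^2\phi(\cdot)D, \tag{3}$$

and gave a globally convergent DC algorithm that only requires two convex subproblems to be solvable. Since the kernels are arbitrary, their framework raises a basic question. If some efficient method estimates a class of signals accurately, does an efficiently solvable instance of (2) do so too?

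Without the efficiency requirement, little is lost. Convex envelopes preserve global minimizers [5], and posterior means under Gaussian noise minimize regularized least-squares costs [6]. With that requirement, much less is known. Denoisers that are gradients by construction can be interpreted as proximal operators [7], but a denoiser with a nonsymmetric Jacobian cannot [8]. Known limits of regularization concern particular forms, such as combinations of standard norms [9], separable penalties [10] and symmetric convex penalties [11]. Computational lower bounds such as [12]–[14] apply to all efficient estimators, so they do not separate (1) from other methods.

This paper gives an efficient conversion and shows that neither of its two hypotheses can be dropped. Every nonexpansive denoiser can be convexified with polynomially many calls, at an arbitrarily small loss of risk on every cone (Theorem 1). With any larger Lipschitz constant, subexponentially many calls can force a risk of order $m$, the risk of the raw observation (Theorem 2). We then apply the same obstruction to two sparse models (Theorems 3 and 4). Table I lists the gaps. The lower bounds assume nothing about the form of $\Psi$, so they cover every future instance of (2).

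TABLE I
SQUARED ERROR WITH AND WITHOUT EFFICIENT GLOBAL MINIMIZATION OF (1)

| Problem | Direct estimator | Global minimization | Assumption |
|---|---|---|---|
| Cone, nonexpansive denoiser | $r$ | $\le(\sqrt r+\tau)^2$ at tolerance $\tau$ | none |
| Cone, $L$-Lipschitz denoiser, $L>1$ | $O(m^\varepsilon)$ | $\Omega(m)$ in the worst case | black-box access, or one-way functions |
| Peaked sparse rank-one matrices | $O(k\log N)$ | $\Omega(k^2)$ | planted clique |
| Strong sparse signals, ill-conditioned full-rank design | oracle, $O(k)$ | $\Omega(k^{2-\varepsilon})$ | negative spike |

The conversion is inspired by Pazy's theorem that $\mathrm{Id}-f$ has a range with convex closure when $f$ is nonexpansive [15]. That theorem gives no rate, and we replace the limit by an average over scales. The lower bounds draw on quiet planting [16], on pseudorandom constructions in robust learning [17], and on monotonicity as an obstacle to black-box reductions in mechanism design [18].

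### *Notation*

The Euclidean and Frobenius norms are written $\|\cdot\|$. The set of proper lower semicontinuous convex functions is $\Gamma_0$, and $P_C$ and $d_C$ denote the projection onto and the distance to $C$. A *cone* is a set closed under multiplication by nonnegative scalars; it need not be convex. An *estimator* is a map $z:\mathbb R^m\to\mathbb R^m$ that estimates $Ax$. Its risk on a class $\mathcal X$ is

$$r(z,\mathcal X):=\sup_{x\in\mathcal X}\mathbb E\|z(Ax+\xi)-Ax\|^2 .$$

Except in Sections II and V-B, $A=\mathrm I_m$.

An *efficient* algorithm runs in polynomial time on inputs given to polynomially many bits. It may use polynomial-size advice, so offline training for a fixed problem is free. Hardness assumptions refer to this same class. The *advantage* of a test is its acceptance probability under the planted law minus that under the null law. A testing problem is *hard* if every efficient test has advantage at most $1/2+o(1)$.

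## II. Variational Estimators

This section defines the estimators under study and derives the property behind all our lower bounds.

### *A. Abstract Formulation*

**Definition 1.** An estimator $z$ is *$(\rho,\tau)$-variational* if there is $\Psi:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ such that, whenever $\|y\|\le\rho$, the value $\inf J_y$ is finite and some $x_y$ satisfies

$$J_y(x_y)\le\inf J_y+\tau^2,\qquad \|z(y)-Ax_y\|\le\tau .$$

We call $z$ *variational* if it is $(m,1)$-variational.

Thus only coarse global optimality on a ball is required. Convexity is absent from the definition because it can always be arranged, by the envelope argument of [5].

**Proposition 1.** In Definition 1, $\Psi$ can be taken of the form (2) with (3) satisfied.

*Proof.* The function $F=\frac12\|A\cdot\|^2+\Psi$ is proper and bounded below, so its closed convex envelope $F^{**}$ lies in $\Gamma_0$. Take $\psi_1=F^{**}$, $\phi=\frac12\|\cdot\|^2$, $D=A$, and let $\psi_2$ be the indicator function of $\{0\}$. The new cost is $J_y^{**}$, which is at most $J_y$ and has the same infimum. □

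Conversely, under (3), the DC algorithm of [1] is a Bregman proximal point method whose kernel is the subtrahend in (2). The three-point inequality [19] bounds its cost gap after $i$ exact steps by $\|A(x_*-x_0)\|^2/(2i)$, where $x_*$ is a minimizer. Hence efficiently solvable subproblems and polynomially bounded fits $Ax_*$ give an efficient variational estimator.

### *B. A Necessary Condition*

If a variational estimator recovers a signal $b$, it must respond to every input that is sufficiently correlated with $b$. This holds even when that input is far from the signal class.

**Proposition 2.** Let $z$ be variational, let $w\ne b$, and suppose that $y=b+\xi$ and $y'=w+\xi$ have norm at most $m$. Then

$$\|z(y')\|+\|z(y)-b\|\ \ge\ \frac{\langle b,w\rangle-\|b\|^2-2}{\|w-b\|}-2. \tag{4}$$

*Proof.* Adding $J_y(x_y)\le J_y(x_{y'})+1$ and $J_{y'}(x_{y'})\le J_{y'}(x_y)+1$ cancels $\Psi$ and gives $\langle Ax_{y'}-Ax_y,w-b\rangle\ge-2$. Therefore

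$$\big(\|Ax_{y'}\|+\|Ax_y-b\|\big)\|w-b\|\ge\langle b,w-b\rangle-2.$$

Replacing each fit by the value of $z$ costs at most $1$. □

## III. Convexification of Nonexpansive Denoisers

In this section $f:\mathbb R^m\to\mathbb R^m$ is any 1-Lipschitz map, accessed only through its values.

### *A. Derivation of the Algorithm*

The residual $S:=\mathrm{Id}-f$ is monotone and 2-Lipschitz. For $t>0$ and an observation $y$, define

$$E_{t,y}(\zeta):=\zeta+S(t\zeta)-y. \tag{5}$$

If $S$ were a gradient, $E_{t,y}(\zeta)=0$ would be the optimality condition of a convex model. In general it is not. We will show that the solutions nevertheless approximate a proximal operator once they are averaged over widely separated values of $t$.

The map $E_{t,y}$ is 1-strongly monotone, so

$$\|\zeta-\zeta'\|\le\|E_{t,y}(\zeta)-E_{t,y}(\zeta')\|. \tag{6}$$

Because $t$ will be exponentially large, we use the ellipsoid method, as in [20].

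**Proposition 3.** A point with $\|E_{t,y}(\zeta)\|\le\delta$ can be found with

$$O\!\left(m^2\log\big[(2+2t)(1+\|y+f(0)\|/\delta)\big]\right)$$

ellipsoid steps, each using at most one call to $f$.

*Proof.* Write $E=E_{t,y}$ and $\Lambda=1+2t$. The contraction $\zeta\mapsto(y+f(t\zeta))/(1+t)$ has a fixed point $\zeta_*$, which is the zero of $E$. By (6), $\|\zeta_*\|\le\|y+f(0)\|$.

Start from the origin-centered ball of radius $\|y+f(0)\|+\delta$. It contains the ball $B_*$ of radius $\delta/\Lambda^2$ about $\zeta_*$. If a center $\zeta$ has $\|E(\zeta)\|>\delta$, then every $\zeta'\in B_*$ satisfies

$$\langle E(\zeta),\zeta-\zeta'\rangle\ge\|\zeta-\zeta_*\|^2-\frac{\delta\|E(\zeta)\|}{\Lambda^2}>0,$$

since $E$ is $\Lambda$-Lipschitz. Thus the central cut with normal $E(\zeta)$ retains $B_*$. Each cut multiplies the volume by at most $e^{-1/(2m+2)}$, which gives the bound. □

---

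**Algorithm 1:** Multiscale Convexification

**Parameters:** a radius $\rho\ge\max\{\sqrt m,\|f(0)\|\}$ and a tolerance $\tau\in(0,1]$. Set $q=\lceil(20\rho/\tau)^2\rceil$.

**Step 1:** for $j=1,\dots,q$, use Proposition 3 to find $z_j$ with

$$\|z_j+S(q^jz_j)-y\|\le\rho/q. \tag{7}$$

**Step 2:** return $z(y)=\frac1q\sum_{j=1}^qz_j$.

---

### *B. Accuracy and Convexity*

**Theorem 1.** For every nonexpansive $f$, Algorithm 1 has the following properties.

(a) If $\|y\|\le\rho$, it uses $O(m^2q^2\log q)$ calls to $f$ and $\mathrm{poly}(m,q)$ arithmetic operations.

(b) There is $\Psi\in\Gamma_0(\mathbb R^m)$, depending only on $f,\rho,\tau$, such that $\|z(y)-\mathrm{Prox}_\Psi(y)\|\le\tau/2$ whenever $\|y\|\le\rho$. In particular, $z$ is $(\rho,\tau)$-variational.

(c) For all vectors $x,\xi\in\mathbb R^m$,

$$\|z(x+\xi)-x\|\le\frac1q\sum_{j=1}^q\|f(q^jx+\xi)-q^jx\|+\frac{\rho+2\|\xi\|}{q}. \tag{8}$$

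Consequently, $\sqrt{r(z,\mathcal X)}\le\sqrt{r(f,\mathcal X)}+\tau$ for every cone $\mathcal X$.

*Proof.* Part (a) follows from Proposition 3, since $\log q^j\le q\log q$.

(b) For $j=0,\dots,q$, define

$$C_j:=\operatorname{conv}\{S(v):\ \|v\|\le3\rho q^j,\ \|S(v)\|\le5\rho\}.$$

These sets are compact, convex and independent of $y$, and they contain $S(0)$. The map

$$p:=\frac1q\sum_{j=1}^q(\mathrm{Id}-P_{C_j})=\nabla\Big(\frac1{2q}\sum_{j=1}^qd_{C_j}^2\Big)$$

is a nonexpansive gradient of a convex function. By Moreau's characterization [21], every such map equals $\mathrm{Prox}_\Psi$ for some $\Psi\in\Gamma_0$.

Fix $\|y\|\le\rho$ and put $u_j=S(q^jz_j)$. From (6) with $\zeta'=0$ and from (7), we get $\|z_j\|\le3\rho$ and $\|u_j\|\le5\rho$. Hence $u_j\in C_j$, and the projection inequality gives

$$\|u_j-P_{C_j}y\|^2\le\|y-u_j\|^2-d_{C_j}^2(y). \tag{9}$$

Next let $v$ be any vector allowed in the definition of $C_{j-1}$. Monotonicity gives $\langle S(v)-u_j,v-q^jz_j\rangle\ge0$, so

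$$\langle S(v)-u_j,z_j\rangle\le q^{-j}\|S(v)-u_j\|\,\|v\|\le30\rho^2/q .$$

Taking convex combinations and using (7), we obtain

$$\langle u-u_j,\,y-u_j\rangle\le40\rho^2/q\qquad(u\in C_{j-1}).$$

Expanding $\|y-u\|^2$ at $u=P_{C_{j-1}}y$ now yields

$$\|y-u_j\|^2\le d_{C_{j-1}}^2(y)+80\rho^2/q. \tag{10}$$

When (10) is inserted into (9), the distances telescope. Since $d_{C_0}(y)\le2\rho$,

$$\frac1q\sum_{j=1}^q\|u_j-P_{C_j}y\|^2\le\frac{84\rho^2}{q}.$$

With (7) and Jensen's inequality, this gives

$$\|z(y)-p(y)\|\le\rho/q+\rho\sqrt{84/q}\le\tau/2.$$

(c) Let $y=x+\xi$ and $t=q^j$. Direct substitution shows that

$$E_{t,y}(x+\xi/t)=\xi/t-\big(f(tx+\xi)-tx\big).$$

By (6) and (7), $\|z_j-x\|\le\|f(tx+\xi)-tx\|+\rho/q+2\|\xi\|/t$. Averaging over $j$ proves (8). If $x$ belongs to a cone, so does each $q^jx$. Minkowski's inequality and $(\rho+2\sqrt m)/q\le\tau$ give the risk bound. □

The algorithm does not need to know the cone. Moreover, (8) is deterministic, so it also applies to non-Gaussian noise.

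## IV. The Barrier Above Lipschitz Constant One

We now apply Proposition 2 to an input that correlates with a signal but cannot be distinguished from pure noise.

### *A. A Test Derived from an Estimator*

Given a sign vector $s\in\{\pm1\}^m$, the *$\Delta$-test* of $z$ draws an independent $\xi\sim\mathcal N(0,\mathrm I_m)$ and accepts if $\|z(s\odot|\xi|)\|\ge\Delta$. Products and absolute values are taken entrywise.

Under the null law, $s$ is uniform. Under the planted law, we first draw a set $I$, signs $g\in\{\pm1\}^I$ and a vector $x^\circ$. Then $s_I=g$, and the remaining signs are independent and uniform. The estimator may be random and correlated with $(I,g,x^\circ)$, but it is independent of the null vector.

**Proposition 4.** Let $z$ be variational, and let $\theta\in(0,1]$ and $M$ satisfy $\theta^4M\to\infty$. Suppose that, with probability $1-o(1)$,

$$|I|\ge M,\qquad\|x^\circ\|=1,\qquad x^\circ_I=\theta g/\sqrt{|I|}.$$

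Put $x=\frac13\theta\sqrt{|I|}\,x^\circ$ and $\Delta=\theta^2\sqrt M/30$. If the $\Delta$-test has advantage at most $1/2+o(1)$, then

$$\mathbb P(\|z(\xi)\|\ge\Delta)+\mathbb P(\|z(x+\xi)-x\|\ge\Delta)\ge\tfrac12-o(1). \tag{11}$$

In particular, for large $m$ and some realization of $(z,x)$, we have $r(z,\{0,x\})\ge\theta^4M/4000$.

*Proof.* Generate the planted vector by setting $s_i=\operatorname{sign}\xi_i$ outside $I$. This is legitimate because the signs and magnitudes of $\xi$ are independent. Then $w:=s\odot|\xi|-\xi$ is supported on $I$. On that set, $\mathbb E\,g_iw_i=\sqrt{2/\pi}>3/4$ and $\mathbb E\,w_i^2=2$.

By Chebyshev's inequality, with probability $1-o(1)$ we have $\langle g,w_I\rangle\ge\frac34|I|$ and $\|w\|\le\frac32\sqrt{|I|}$. Hence

$$\langle x,w\rangle-\|x\|^2\ge\tfrac5{36}\theta^2|I|,\qquad\|w-x\|\le\tfrac{11}6\sqrt{|I|}.$$

With probability $1-o(1)$, both $x+\xi$ and $w+\xi$ also have norm at most $m$. Since $5/66>1/15$, Proposition 2 gives, for large $m$,

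$$\|z(w+\xi)\|+\|z(x+\xi)-x\|\ge2\Delta .$$

So either the test accepts or the second term is at least $\Delta$. Under the null law, $s\odot|\xi|$ is standard Gaussian, and the bound on the advantage yields (11). One of its two probabilities is at least $1/4-o(1)$, and $\Delta^2/4=\theta^4M/3600$. □

### *B. The Lower Bound*

We use two standard facts.

1. There are constants $r_0>0$ and $\delta_0\in(0,1/2)$ with the following property. For all large $k$, some code $\mathrm{Enc}:\{0,1\}^\ell\to\{\pm1\}^k$ with $\ell=\lfloor r_0k\rfloor$ can be encoded, and decoded from $\delta_0k$ errors, in polynomial time [22].
2. If one-way functions exist, there are polynomial-time generators of any polynomial stretch against which every efficient test has advantage $o(1)$ [23].

**Theorem 2.** There is an absolute constant $c>0$ such that the following holds. Let $k\to\infty$ with $k\le m/2$, and let $L\in(1,2]$ satisfy $(L-1)^2m\to\infty$. There is a family of cones $\mathcal X_G\subset\mathbb R^m$ and $L$-Lipschitz denoisers $f_G$, with $r(f_G,\mathcal X_G)\le4k$, having these properties.

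(a) Suppose a procedure makes at most $2^{ck}$ calls to $f_G$ per observation, has no other access to $G$, and yields a variational estimator $z_G$ for every $G$. Then, for large $m$ and some $G$,

$$r(z_G,\mathcal X_G)\ge c(L-1)^2m. \tag{12}$$

(b) Suppose one-way functions exist, $k=\lceil m^\varepsilon\rceil$ with $\varepsilon\in(0,1)$, and $L$ is efficiently computable. Then $G$ can be chosen so that $f_G$ is efficient and every efficient variational estimator satisfies (12) for large $m$.

Both lower bounds already hold on the signals in $\mathcal X_G$ of norm at most $\sqrt{(L-1)m}$.

*Proof. Construction.* Let $G:\{0,1\}^\ell\to\{\pm1\}^{m-k}$ be any function. For $\omega\in\{0,1\}^\ell$, define the unit vectors

$$c_\omega=\mathrm{Enc}(\omega)/\sqrt k,\qquad e_\omega=G(\omega)/\sqrt{m-k}.$$

Set $K=\delta_0^{-1/2}$, $K_1=\sqrt{1+K^2}$ and $\eta=\sqrt{L^2-1}/K_1\le1$. For $u\in\mathbb R^k$, let

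$$a_\omega(u)=\max\big\{0,\ \langle u,c_\omega\rangle-K\|u-\langle u,c_\omega\rangle c_\omega\|\big\}.$$

With $H(u)=\sum_\omega a_\omega(u)e_\omega$, put

$$\mathcal X_G=\{t(c_\omega,\eta e_\omega):t\ge0,\ \omega\in\{0,1\}^\ell\},\qquad f_G(u,u')=(u,\eta H(u)).$$

Suppose $a_\omega(u)>0$, and write $t=\langle u,c_\omega\rangle$. Each coordinate at which $\operatorname{sign}u$ differs from $\mathrm{Enc}(\omega)$ contributes at least $t^2/k$ to $\|u-tc_\omega\|^2<\delta_0t^2$. So $\operatorname{sign}u$ decodes to $\omega$. Hence at most one $a_\omega(u)$ is positive, and evaluating $f_G$ requires one decoding and one value of $G$.

Each $a_\omega$ is $K_1$-Lipschitz, and the sets $\{a_\omega>0\}$ are open and disjoint. A segment joining two of these sets therefore contains a zero of $H$. It follows that $H$ is $K_1$-Lipschitz and $f_G$ is $L$-Lipschitz. Finally, $f_G$ fixes $\mathcal X_G$ and reads only $k$ coordinates, so its risk is at most $L^2k\le4k$.

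*Lower bound.* Draw $\omega$ uniformly. In Proposition 4, let $I$ be the last $M=m-k$ coordinates, and take

$$g=G(\omega),\qquad x^\circ=\frac{(c_\omega,\eta e_\omega)}{\sqrt{1+\eta^2}},\qquad\theta=\frac{\eta}{\sqrt{1+\eta^2}}.$$

Then $(L-1)/K_1^2\le\theta^2\le L-1$. Both (12) and the statement about norms follow once the advantage is bounded.

For (a), draw $G$ uniformly. Run the test on a null vector $s$, with $\omega$ independent of $(G,s)$. If the run makes at most $Q$ calls, it reads $G(\omega)$ with probability at most $Q2^{-\ell}$. Otherwise, replacing $G(\omega)$ by $s_I$ leaves the run unchanged. This replacement produces exactly the planted law. The advantage is therefore at most $Q2^{-\ell}$, which is at most $1/2$ for $c\le r_0/2$ and large $k$.

For (b), let $G$ be a pseudorandom generator. The test is efficient, so its advantage is $o(1)$. □

The cone hypothesis of Theorem 1 is needed as well.

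**Corollary 1.** If one-way functions exist and $k=\lceil m^\varepsilon\rceil$ with $\varepsilon\in(0,1)$, there is a bounded class on which an efficient nonexpansive denoiser has risk at most $4k$, while every efficient variational estimator has risk $\Omega(k^{2/3}m^{1/3})$.

*Proof.* Take $L=1+(k/m)^{1/3}$, and keep the signals of $\mathcal X_G$ with norm at most $\sqrt{(L-1)m}$. The nonexpansive map $f_G/L$ has root-mean-square error at most $\sqrt k+(L-1)\|x\|\le2\sqrt k$. Now apply Theorem 2(b). □

### *C. Interpretation*

The barrier is purely computational. A nearest-point map onto $\mathcal X_G$ is variational. Its error lies in one of $2^\ell$ planes determined by $x$, and has norm at most twice that of the projection of $\xi$ onto that plane. Its risk is therefore $O(k)$. By Proposition 1, the class (2) contains an accurate model, but no accurate model can be solved efficiently.

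The threshold concerns conversions that work for all denoisers. On a particular cone, a nonconvex regularizer can still be far better than every convex one. For example, let

$$\mathcal X=\{x:\ |x_j|=t2^j\ \text{for all } j,\ \text{for some }t\ge0\}.$$

A nearest point has signs $\operatorname{sign}y_j$ and scale $\sum_j2^j|y_j|/\sum_j4^j$, so it is efficient and variational. The scale error contributes at most $2$ in root mean square. The sign errors contribute $\sum_j4t^24^j\,\mathbb P(\xi_1>t2^j)=O(1)$ in mean square, uniformly in $t$. Hence the risk is $O(1)$.

Every nonexpansive estimator, and so every convex regularizer, has risk at least $m/8$ on this cone. Indeed, take $t=1$ and uniform signs, and compare $y_j=\pm(2^j-e)$ for $e\in[1,2]$, with the other coordinates fixed. The two errors in coordinate $j$ sum to at least $2e$, and $\mathbb P(1\le\xi_1\le2)>1/8$.

## V. Consequences for Sparse Models

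The cones above were built for the lower bound. We next find the same obstruction in two established models.

### *A. Sparse Rank-One Matrices*

Fix $\alpha\in(0,1)$. Let $\mathcal P$ be the cone of matrices $uv^T\in\mathbb R^{N\times N}$ such that $u,v$ have at most $k$ nonzero entries each, $\|u\|_\infty\ge\alpha\|u\|$ and $\|v\|_\infty\ge\alpha\|v\|$. Here $m=N^2$. Peakedness is known to help nonconvex algorithms [24].

The *planted clique hypothesis* states that, for $k=\lfloor N^\beta\rfloor$ with fixed $\beta\in(0,1/2)$, it is hard to detect a random $k$-clique planted in a uniformly random graph on $2N$ vertices.

**Theorem 3.** For such $k$, an efficient estimator has risk $O_\alpha(k\log N)$ on $\mathcal P$. Under the planted clique hypothesis, every efficient variational estimator has risk at least $(1-\alpha^2)^4k^2/36000$ for large $N$.

*Proof.* Let $Y=X+\xi$, and choose $(i,j)$ maximizing $|Y_{ij}|$. If $|Y_{ij}|\le T:=\sqrt{k\log N}$, return zero. Otherwise return $\hat u\hat v^T/Y_{ij}$, where $\hat u$ and $\hat v$ keep the $k$ entries of largest magnitude in column $j$ and row $i$ of $Y$.

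Let $e$ be the largest magnitude of an entry of $\xi$. Then $\mathbb E\,e^4=O(\log^2N)$ and $\|X\|\le\alpha^{-2}(|Y_{ij}|+e)$. In the first case, the error is at most $\alpha^{-2}(T+e)$.

In the second case, each retained entry has error at most $e$, and each discarded signal entry has magnitude at most $2e$. Thus $\hat u$ and $\hat v$ are within $3e\sqrt k$ of the corresponding column and row of $X$. The rank-one identity $X_{\cdot j}X_{i\cdot}=X_{ij}X$ bounds the error by

$$\alpha^{-2}(6\sqrt k+1)\,e\,(1+e/T)+9ke^2/T .$$

Both bounds have second moment $O_\alpha(k\log N)$.

For the lower bound, let $s$ be the off-diagonal $N\times N$ block of the $\pm1$ adjacency matrix. The clique forces $s=1$ on a rectangle $I=I_1\times I_2$. With probability $1-o(1)$, both sides have size between $k/3$ and $2k/3$.

On this event, let $u$ equal $\sqrt{(1-\alpha^2)/|I_1|}$ on $I_1$, equal $\alpha$ at one index outside $I_1$, and vanish elsewhere. Define $v$ from $I_2$ in the same way, and put $x^\circ=uv^T\in\mathcal P$. Off this event, put $x^\circ=0$. Proposition 4 applies with $g$ the all-ones vector, $\theta=1-\alpha^2$ and $M=k^2/9$. □

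Entrywise soft thresholding has risk $O(k^2\log N)$ on $\mathcal P$ [25]. Under the hypothesis, no efficiently solvable instance of (2) improves on the plain $l_1$-norm here by more than a logarithmic factor.

### *B. Sparse Regression*

For $\kappa\ge1$, let $\mathcal A(\kappa)$ consist of the matrices with $A^TA\succeq\mathrm I_n$ whose columns have norm at most $\kappa$. Let $\mathcal S(k,a)$ consist of the vectors with at most $k$ nonzero entries, each of magnitude at least $a$. The *oracle estimator* is least squares on the true support. Its risk is at most $k$.

Fix $\varepsilon\in(0,1)$, and put $n=k^3$ and $p=\lceil k^{2-\varepsilon}\rceil$. Draw $v$ uniformly from the vectors in $\{0,\pm1\}^n$ with $k$ nonzero entries, and set $\bar v=(1,v)$. Our *negative-spike hypothesis* states that it is hard to distinguish $p$ samples of $\mathcal N(0,(\mathrm I+\bar v\bar v^T)^{-1})$ from $p$ samples of $\mathcal N(0,\mathrm I)$.

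This assumption is less established than planted clique. Low-degree evidence for hypotheses of this type is given in [13], [14]. We also take from those works the device of using one coordinate as the response.

**Theorem 4.**

(a) For every $A\in\mathcal A(\kappa)$ and $x\in\mathcal S(k,5\sqrt{\log n})$, thresholded least squares followed by refitting equals the oracle estimator with probability at least $1-2/n$.

(b) For every $A\in\mathcal A(\kappa)$ and $x\in\mathcal S(k,6\kappa\sqrt{\log n})$, the same holds for the minimizer of a strictly convex cost with the minimax concave penalty (MCP).

(c) Assume the negative-spike hypothesis, and let $m=n+p$ and $\kappa=2\sqrt k$. Let $(A,y)\mapsto z_A(y)$ be efficient and variational for every $A\in\mathcal A(\kappa)$. Then some $A\in\mathcal A(\kappa)$ and $x\in\mathcal S(k,\kappa^{1-\varepsilon}/12)$ satisfy

$$\mathbb P\big(\|z_A(Ax+\xi)-Ax\|^2\ge k^{2-\varepsilon}/256\big)\ge\tfrac14-o(1).$$

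Parts (a) and (b) are standard (cf. [26]) and are included for comparison.

*Proof.* (a) Each coordinate of the least-squares error has variance at most one. With probability at least $1-2/n$, all of them have magnitude at most $2\sqrt{\log n}$. Thresholding at this level then identifies the support.

(b) Put $\lambda=2\kappa\sqrt{\log n}$. Use the coordinatewise penalty equal to $\lambda|t|-t^2/4$ for $|t|\le2\lambda$ and to $\lambda^2$ otherwise. The cost is strictly convex because $A^TA\succeq\mathrm I_n$.

By the same union bound, the oracle coefficients on the support have magnitude at least $2\lambda$, and the oracle residual has correlation at most $\lambda$ in magnitude with every other column. The optimality condition therefore holds at the oracle estimator.

(c) Arrange the samples as the rows of $[\,b_0\ \ B\,]$, where $b_0\in\mathbb R^p$. Put $\mu=\sqrt{p/k}$, draw $\xi^{(1)}\sim\mathcal N(0,\mathrm I_n)$, and form

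$$A=\begin{bmatrix}\mathrm I_n\\B/\mu\end{bmatrix},\qquad y'=\begin{bmatrix}\xi^{(1)}\\b_0\end{bmatrix}.$$

Under either law, chi-square concentration gives $A\in\mathcal A(\kappa)$ with probability $1-o(1)$. The test accepts if $\|z_A(y')\|\ge\Delta:=\sqrt p/16$. Under the null law, $y'$ is standard Gaussian noise independent of $A$, so acceptance means an error of at least $\Delta$ at $x=0$.

Under the planted law, put $h=-Bv$. Its entries are independent centered Gaussians of variance $2k/(k+2)$. Gaussian conditioning gives

$$b_0=h/2+\xi^{(2)}/\sqrt2,$$

where $\xi^{(2)}$ is standard Gaussian and independent of $(B,v)$. Let $\xi=(\xi^{(1)},\xi^{(2)})$ and $x=-\mu v/6\in\mathcal S(k,\kappa^{1-\varepsilon}/12)$. Then

$$b:=Ax=\tfrac16(-\mu v,h),\qquad w:=y'-\xi=\big(0,\ h/2-(1-2^{-1/2})\xi^{(2)}\big).$$

By the law of large numbers, in probability,

$$\frac{\|b\|^2}p\to\frac1{12},\qquad\frac{\langle b,w\rangle}p\to\frac16,\qquad\frac{\|w-b\|^2}p\to\frac14+(1-2^{-1/2})^2<0.36 .$$

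Both observations have norm at most $m$ with probability $1-o(1)$. Proposition 2 therefore gives

$$\|z_A(y')\|+\|z_A(Ax+\xi)-Ax\|\ge2\Delta$$

with probability $1-o(1)$. As in (11), hardness forces the probabilities of an error of at least $\Delta$ at $0$ and at $x$ to sum to at least $1/2-o(1)$. In each case the noise is independent of the design and the signal, so a suitable realization can be fixed. □

A direct method thus needs a signal strength independent of $\kappa$. Under the hypothesis for every $\varepsilon$, efficient global minimization needs strength $\kappa^{1-o(1)}$ in the worst case, and the MCP already attains this exponent.

## VI. Concluding Remarks

For black-box denoisers on cones, efficient convexification is possible at Lipschitz constant one and fails at every fixed larger constant. The failure comes from global optimality itself: a minimizer must respond to correlations that may be computationally invisible. Under the stated hardness hypotheses, this produces polynomial losses in two sparse models, whatever kernels are chosen in (2).

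The lower bounds are worst-case statements. They do not exclude gains on particular well-conditioned problems, and they do not cover observation-dependent regularizers or post-processing of the minimizer. Algorithm 1 is polynomial but not practical, and its regularizer depends on the radius and the tolerance. It remains open whether every efficient monotone estimator can be matched by an efficient convexity-preserving model.

## References

[1] Y. Zhang and I. Yamada, "A unified class of DC-type convexity-preserving regularizers for improved sparse regularization," in *Proc. EUSIPCO*, 2022.

[2] I. Selesnick, "Sparse regularization via convex analysis," *IEEE Trans. Signal Process.*, vol. 65, 2017.

[3] J. Abe, M. Yamagishi, and I. Yamada, "Linearly involved generalized Moreau enhanced models and their proximal splitting algorithm under overall convexity condition," *Inverse Problems*, vol. 36, 2020.

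[4] A. H. Al-Shabili, Y. Feng, and I. Selesnick, "Sharpening sparse regularizers via smoothing," *IEEE Open J. Signal Process.*, vol. 2, 2021.

[5] M. Carlsson, "On convex envelopes and regularization of non-convex functionals without moving global minima," *J. Optim. Theory Appl.*, vol. 183, 2019.

[6] R. Gribonval, "Should penalized least squares regression be interpreted as maximum a posteriori estimation?" *IEEE Trans. Signal Process.*, vol. 59, 2011.

[7] S. Hurault, A. Leclaire, and N. Papadakis, "Proximal denoiser for convergent plug-and-play optimization with nonconvex regularization," in *Proc. ICML*, 2022.

[8] E. T. Reehorst and P. Schniter, "Regularization by denoising: Clarifications and new interpretations," *IEEE Trans. Comput. Imaging*, vol. 5, 2019.

[9] S. Oymak, A. Jalali, M. Fazel, Y. C. Eldar, and B. Hassibi, "Simultaneously structured models with application to sparse and low-rank matrices," *IEEE Trans. Inf. Theory*, vol. 61, 2015.

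[10] Y. Zhang, M. J. Wainwright, and M. I. Jordan, "Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators," *Electron. J. Statist.*, vol. 11, 2017.

[11] M. Celentano and A. Montanari, "Fundamental barriers to high-dimensional regression with convex penalties," *Ann. Statist.*, vol. 50, 2022.

[12] Z. Ma and Y. Wu, "Computational barriers in minimax submatrix detection," *Ann. Statist.*, vol. 43, 2015.

[13] R.-D. Buhai, J. Ding, and S. Tiegel, "Computational-statistical gaps for improper learning in sparse linear regression," in *Proc. COLT*, 2024.

[14] J. Kelner, F. Koehler, R. Meka, and D. Rohatgi, "Lasso with latents: Efficient estimation, covariate rescaling, and computational-statistical gaps," in *Proc. COLT*, 2024.

[15] A. Pazy, "Asymptotic behavior of contractions in Hilbert space," *Israel J. Math.*, vol. 9, 1971.

[16] A. S. Bandeira, D. Kunisky, and A. S. Wein, "Computational hardness of certifying bounds on constrained PCA problems," in *Proc. ITCS*, 2020.

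[17] A. Degwekar, P. Nakkiran, and V. Vaikuntanathan, "Computational limitations in robust classification and win-win results," in *Proc. COLT*, 2019.

[18] S. Chawla, N. Immorlica, and B. Lucier, "On the limits of black-box reductions in mechanism design," in *Proc. STOC*, 2012.

[19] G. Chen and M. Teboulle, "Convergence analysis of a proximal-like minimization algorithm using Bregman functions," *SIAM J. Optim.*, vol. 3, 1993.

[20] Z. Huang, L. Khachiyan, and K. Sikorski, "Approximating fixed points of weakly contracting mappings," *J. Complexity*, vol. 15, 1999.

[21] J.-J. Moreau, "Proximité et dualité dans un espace hilbertien," *Bull. Soc. Math. France*, vol. 93, 1965.

[22] J. Justesen, "A class of constructive asymptotically good algebraic codes," *IEEE Trans. Inf. Theory*, vol. 18, 1972.

[23] J. Håstad, R. Impagliazzo, L. A. Levin, and M. Luby, "A pseudorandom generator from any one-way function," *SIAM J. Comput.*, vol. 28, 1999.

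[24] K. Lee, Y. Wu, and Y. Bresler, "Near-optimal compressed sensing of a class of sparse low-rank matrices via sparse power factorization," *IEEE Trans. Inf. Theory*, vol. 64, 2018.

[25] D. L. Donoho and I. M. Johnstone, "Ideal spatial adaptation by wavelet shrinkage," *Biometrika*, vol. 81, 1994.

[26] C.-H. Zhang, "Nearly unbiased variable selection under minimax concave penalty," *Ann. Statist.*, vol. 38, 2010.
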